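# MINIMAX TOTAL VARIATION RATES FOR CAUSAL BARYCENTERS OF UNIMODAL AND BIMODAL OUTCOMES UNDER CONTINUOUS TREATMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Treatment effects on distributional outcomes are often defined through Wasserstein barycenters, on the grounds that barycenters retain shape. Guarantees in Wasserstein distance, however, do not control the barycenter's density. We determine the minimax risk in total variation at a fixed treatment level, for $N$ fully observed outcomes on $[0,1]$ whose barycenter has a density bounded above and below. We assume overlap, mean quantile functions that are $\beta$-Hölder in the treatment and $s$-Hölder in the quantile level, and nuisance error bounds $\rho_m\ge N^{-\beta/(2\beta+1)}$ for the regression and $\rho_p$ for the propensity.

For $s\ge2$ and outcomes of arbitrary shape, the risk has order $N^{-(s-1)/(2s-1+s/\beta)}+\rho_p\rho_m^{1-1/s}$. Two modes per unit already force this rate, and at $s=1$ they rule out uniform consistency. For unimodal outcomes, $\beta>1$ and every $s\ge1$, the risk has order $N^{-\beta/(2\beta+1)}+\rho_p\rho_m^{1-1/\max(s,2)}$. The first term acquires a factor $\sqrt{\log N}$ at $\beta=1$ and becomes a slower power for $\beta<1$. We also characterize all barycenters of unimodal distributions on the line.

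## 1 INTRODUCTION

In many studies the response of a unit is a whole distribution. A wearable device, for instance, summarizes a person by the distribution of their activity intensities. Anonymous (n.d.) studies how a continuous treatment, such as working hours, changes the Wasserstein barycenter of these distributions. That paper proposes the Distributional Doubly Machine Learning (Dist-DML) estimator. Its main theorem gives Wasserstein error of order $N^{-2/5}$, assuming three derivatives and nuisance errors with $\rho_m\rho_p=o(N^{-1/2})$.

The reason offered there for using barycenters is that they preserve shape, in the way that bell curves average to a bell curve. Two questions follow. How much of the units' shape does a barycenter retain? And can the theorem be strengthened so that it recovers the barycenter's density? The second question matters because distributions can be close in Wasserstein distance and still be mutually singular.

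Consider two populations. In the first, each person has one preferred intensity, which varies freely between people. In the second, each person alternates between rest and exercise, and so has two modes. Under three derivatives and a known propensity, we show that the best total variation rate is $N^{-3/7}$ for the first population and $N^{-1/3}$ for the second. Thus the rate $N^{-2/5}$ cannot hold uniformly in total variation under the hypotheses of the Dist-DML theorem. It can be beaten when the units are unimodal, even though their barycenter need not be.

We make three contributions. The last two assume bounded support, a barycenter density bounded above and below, and the other conditions of Sections 3.2 and 5.

- We characterize barycenters of unimodal distributions. When such a barycenter has a positive continuous density, it may have infinitely many dips, but their relative depths sum to at most one.
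- For unimodal outcomes, we find the minimax total variation rate for all $\beta>0$ and $s\ge1$, including its logarithmic factor and its dependence on the nuisance errors. A multiscale version of Dist-DML attains it.
- For bimodal outcomes, we prove a lower bound for every $s\ge1$ whose dependence on $N$ is polynomially slower. For $s\ge2$ we match it without any shape restriction.

## 2 RELATED WORK

For scalar outcomes, Kennedy et al. (2017) estimate a dose-response curve by smoothing doubly robust pseudo-outcomes, and Bonvini & Kennedy (2022) analyze the resulting rates. Our score is of their type. Lin et al. (2023) introduced causal barycenters for binary treatments. Anonymous (n.d.) and Bhattacharjee et al. (2025) treat continuous treatments. Bigot et al. (2018) and Peng et al. (2026) study barycenters when each unit is seen through finitely many draws, a difficulty that we set aside.

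Earlier inference for densities in this geometry imposes smoothness on individual units. Petersen & Müller (2016) bound each density, its reciprocal and its derivative. Petersen et al. (2021) build density bands in a global regression model whose error transports have Lipschitz derivatives. Our smoothness conditions concern only means. A unit's density may vanish, jump or be unbounded.

Backhoff-Veraguas et al. (2025) show that barycenters of symmetric unimodal or of log-concave distributions are unimodal. Zobel & Munk (2026a;b) describe unimodality through quantile functions, exhibit two monotone densities whose barycenter is not unimodal, and study subclasses that are preserved. We determine the full extent of this failure. To our knowledge, this characterization and the rates of Theorem 2 are new.

Several tools are borrowed. Fixing the nuisance estimates and bounding only their errors follows Balakrishnan et al. (2023) and Jin & Syrgkanis (2024). Our nuisance lower bound adapts their random-sign mixtures, which go back to Robins et al. (2009). Varying the smoothing with the resolution in another variable is familiar from tensor-product wavelets (Neumann, 2000). The sampling exponent in Theorem 3 is that of anisotropic conditional density estimation (Efromovich, 2007). Alternating sums resembling (1) occur in the study of unimodal mixtures (Baryshnikov & Ghrist, 2011).

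## 3 BACKGROUND

### 3.1 NOTATIONS

We observe $N\ge2$ independent copies of $(\mathbf X,A,\mathcal Y)$. Here $\mathbf X$ is a covariate, $A\in[-1,1]$ is the treatment, and $\mathcal Y$ is a distribution with quantile function $Z=\mathcal Y^{-1}$. Bounded quantile functions are extended to $0$ and $1$ by their limits. Let $p(a|\mathbf x)$ be the conditional density of $A$, and let $m_a(\mathbf x)=\mathbb E[Z\mid A=a,\mathbf X=\mathbf x]$. The sample average is $\mathbb P_N$, and $d_{TV}(\mu,\mu')=\sup_B|\mu(B)-\mu'(B)|$.

We write $\|g\|$ for the $L^2[0,1]$ norm and $\|g\|_*=|g(0)|+\|g'\|_1$, so that $\|g\|_\infty\le\|g\|_*$. With $\omega(\tau)=\sqrt{\tau(1-\tau)}$, put
$$V(g')=\int_{(0,1)}|dg'|,\qquad W(g)=\int_{(0,1)}\omega\,|dg'|.$$
For $r=\lceil\gamma\rceil-1$, the norm $\|g\|_{C^\gamma}$ is $\max_{i\le r}\|g^{(i)}\|_\infty$ plus the $(\gamma-r)$-Hölder constant of $g^{(r)}$.

Fix $\beta>0$, $s\ge1$ and $M\ge4$, and let $\bar s=\max(s,2)$. Constants in $\lesssim$ and $\asymp$ depend only on $(\beta,s,M)$.

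### 3.2 CAUSAL AND REGULARITY ASSUMPTIONS

We assume no interference, consistency and ignorability. The barycenter $\mu_a$ of the potential outcome $\mathcal Y(a)$ then has quantile function $\Delta_a=\mathbb E[m_a(\mathbf X)]$, called the causal map (Anonymous, n.d., Proposition 1 and equation 3). We estimate $\mu_0$.

A model specifies the law of $\mathbf X$, the density $p$, and the law of $\mathcal Y$ given each $(a,\mathbf x)$. Every such model is compatible with the causal assumptions, since $\mathcal Y(a)$ can be generated from $(a,\mathbf X)$ and independent noise.

**Assumption 1 (Boundedness).** *$\mathcal Y$ is supported in $[0,1]$, $1/M\le p(a|\mathbf x)\le M$, and $\Delta_0'\ge1/M$ almost everywhere.*

**Assumption 2 (Smoothness of means).** *For all $a,\mathbf x,\tau$, we have $\|m_a(\mathbf x)\|_{C^s}\le M$ and $\|a\mapsto\Delta_a(\tau)\|_{C^\beta}\le M$.*

The density of $\mu_0$ thus lies in $[1/M,M]$ on its support. When $s=1$ it may be discontinuous.

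### 3.3 UNIMODAL AND BIMODAL DISTRIBUTIONS

A distribution is *unimodal* if its CDF is convex to the left of some point and concave to the right of it. Equivalently, its quantile function is continuous on $(0,1)$, concave up to some $t\in[0,1]$, and convex after $t$. We call a distribution *at most bimodal* if it is unimodal or a mixture of two unimodal distributions with disjoint supports.

## 4 CAUSAL QUANTITIES

### 4.1 PROPERTIES OF THE CAUSAL BARYCENTER

Bimodality places no restriction on a barycenter. If $g$ is any quantile function with values in $[0,1]$ and $U$ is uniform, then $\tau\mapsto\mathbf 1\{g(\tau)>U\}$ is the quantile function of a law on $\{0,1\}$, and its mean is $g$. Unimodality is far more restrictive.

**Definition 1.** *Let $\mathcal C$ be the set of locally absolutely continuous $g\in L^2(0,1)$ with $g'=u+v$ almost everywhere, where $u\ge0$ is nondecreasing and $v\ge0$ is nonincreasing.*

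**Theorem 1.** *For a distribution $\mu$ on $\mathbb R$ with finite second moment, the following are equivalent:*

1. *$\mu$ is the barycenter of a random unimodal distribution with $\mathbb E\|Z\|^2<\infty$;*
2. *$\mu^{-1}\in\mathcal C$;*
3. *$\mu$ is the equally weighted barycenter of two unimodal distributions.*

*Suppose further that $\mu$ is carried by an open interval on which it has a positive continuous density $f$. Then these conditions hold if and only if*
$$\sum_{i=1}^k\frac1{f(y_i)}\le\sum_{i=0}^k\frac1{f(x_i)}\tag{1}$$
*for all $k$ and all $x_0<y_1<x_1<\dots<y_k<x_k$ in that interval. In that case,*
$$\sum_{i=1}^k\kappa_i\le1,\qquad\text{where }\kappa_i=\Big(\frac{\min\{f(x_{i-1}),f(x_i)\}}{f(y_i)}-1\Big)_+.\tag{2}$$
*Every finite or infinite sequence of positive depths $\kappa_i$ with sum at most one occurs.*

In particular, a valley is always at least half as high as the lower of its neighboring peaks. The same structure turns a bound on a mean into a bound on a second moment.

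**Proposition 1.** *If $\mathcal Y$ is a random unimodal distribution on $[0,1]$ and $\mathbb EZ$ is $M$-Lipschitz, then $\mathbb E[W(Z)^2]\le2M$.*

Both results are proved in Appendix A.

### 4.2 ESTIMATORS

Let $\hat m$ and $\hat p$ be nuisance estimates from a separate sample, which we treat as fixed. Take a bounded kernel $K$ on $[-1,1]$ with $\int K=1$ and $\int t^nK(t)\,dt=0$ for integers $1\le n<\beta$. Put $K_h=K(\cdot/h)/h$.

**Single-bandwidth estimator.** For $0<h\le1$, define
$$\hat\Delta_h=\mathbb P_N\Big[\int K_h(a)\hat m_a(\mathbf X)\,da+\frac{K_h(A)}{\hat p(A|\mathbf X)}\{Z-\hat m_A(\mathbf X)\}\Big].\tag{3}$$
This is Dist-DML with the nuisances evaluated across the kernel window. It needs no smoothness of $p$.

**Multiscale estimator.** Let $\mathcal I_j$ be the $2^j$ cells between the nodes $\sin^2(\pi l/2^{j+1})$, $0\le l\le2^j$. Let $\Pi_j$ be linear interpolation at these nodes, and let $D_j=\Pi_{j+1}-\Pi_j$. Set
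$$h_j=(N8^j)^{-1/(2\beta+1)},\qquad J=\max\{j\ge0:2^{j\bar s}h_j^\beta\le1\},$$
$$\tilde\Delta=\Pi_0\hat\Delta_{h_0}+\sum_{j<J}D_j\hat\Delta_{h_j}+(\mathrm{Id}-\Pi_J)\hat\Delta_{h_J}.\tag{4}$$
By Proposition 1, the fine details of unimodal outcomes have small variance. They can therefore be estimated from narrower treatment windows, which offsets the amplification of their bias under differentiation.

### 4.3 ALGORITHM

Let $\mathcal C_M$ consist of the $g\in\mathcal C$ with values in $[0,1]$ and $\|g\|_{C^s}\le M$.

1. Clip $\hat p$ to $[1/M,M]$, and project each $\hat m_a(\mathbf x)$ onto $\mathcal C_M$ in $L^2$.
2. Compute $\tilde\Delta$ from (3) and (4).
3. Return the distribution with quantile function $\tilde\Delta(0)+\int_0^\tau\min\{M,\max(1/M,\tilde\Delta')\}$.

## 5 THEORY

**Convergence Assumption.** *For every $a$,*
$$\mathbb E\|\hat m_a(\mathbf X)-m_a(\mathbf X)\|^2\le\rho_m^2,\qquad\mathbb E|\hat p(a|\mathbf X)-p(a|\mathbf X)|^2\le\rho_p^2,$$
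*where $N^{-\beta/(2\beta+1)}\le\rho_m\le1$ and $0\le\rho_p\le1$.*

The lower limit on $\rho_m$ excludes a regression that is guaranteed in advance to beat the one-dimensional nonparametric rate. The upper bounds do not use it.

Let $\mathcal P_{\rm all}$ contain all models satisfying this assumption and Assumptions 1–2. Let $\mathcal P_{\rm bi}$ and $\mathcal P_{\rm uni}$ be the subclasses with at most bimodal and with unimodal outcomes. For $w\in\{\rm uni,bi,all\}$, define
$$\mathcal R_w=\sup_{\hat m,\hat p}\ \inf_{\hat\mu}\ \sup_{P\in\mathcal P_w}\mathbb E_P\,d_{TV}(\hat\mu,\mu_0).$$

**Theorem 2 (Unimodal outcomes).** *For all $\beta>0$ and $s\ge1$,*
$$\mathcal R_{\rm uni}\asymp r_N+\rho_p\rho_m^{1-1/\bar s},\qquad
r_N=\begin{cases}N^{-\beta/(2\beta+1)},&\beta>1,\\ N^{-1/3}\sqrt{\log N},&\beta=1,\\ N^{-(\bar s-1)/(2\bar s-3+\bar s/\beta)},&\beta<1.\end{cases}$$
*The algorithm of Section 4.3 attains this rate.*

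**Theorem 3 (Bimodal and arbitrary outcomes).** *Let $\beta>0$ and $r_N^\circ=N^{-(s-1)/(2s-1+s/\beta)}$. For every $s\ge1$ we have $\mathcal R_{\rm all}\ge\mathcal R_{\rm bi}\gtrsim r_N^\circ$. For $s\ge2$,*
$$\mathcal R_{\rm all}\asymp\mathcal R_{\rm bi}\asymp r_N^\circ+\rho_p\rho_m^{1-1/s}.$$

The proofs are in Appendices C and D. For every $(\beta,s)$, the rate $r_N$ is polynomially faster than $r_N^\circ$. When $\beta>1$, it equals the rate for a scalar regression function at one point, even if the barycenter's density is discontinuous.

## 6 IMPLICATIONS FOR DIST-DML

Table 1 evaluates the two theorems in several cases.

Table 1: Order of the minimax total variation risk.

| $(\beta,s)$ | Nuisance errors | Unimodal | Bimodal or arbitrary |
|---|---|---|---|
| $(3,3)$ | $\rho_p=0$ | $N^{-3/7}$ | $N^{-1/3}$ |
| $(3,3)$ | $\rho_m=\rho_p=N^{-1/4}$ | $N^{-5/12}$ | $N^{-1/3}$ |
| $(2,1)$ | $\rho_p=0$ | $N^{-2/5}$ | $1$ |
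| $(2,1)$ | $\rho_m=\rho_p=N^{-1/4}$ | $N^{-3/8}$ | $1$ |
| $(1,1)$ | $\rho_p=0$ | $N^{-1/3}\sqrt{\log N}$ | $1$ |

The smoothness hypotheses of the Dist-DML theorem imply Assumption 2 with $\beta=s=3$. Conversely, the models behind our $N^{-1/3}$ lower bound satisfy the hypotheses of that theorem with uniform constants (Appendix D). No estimator can therefore attain $N^{-2/5}$ uniformly in total variation under those hypotheses.

The product condition on the nuisances is also insufficient in total variation, even for unimodal outcomes. Take $\beta=s=3$, $\rho_m=N^{-3/7}$ and $\rho_p=N^{-1/10}$. Then $\rho_m\rho_p=o(N^{-1/2})$, yet $\mathcal R_{\rm uni}\asymp N^{-27/70}$, which is slower than $N^{-2/5}$.

## 7 CONCLUSION

Barycenters do not preserve unimodality, but they preserve a weaker structure that can be described exactly. Under our assumptions, that structure makes the density of a causal barycenter polynomially easier to estimate, unless nuisance error dominates. Allowing a second mode removes the gain.

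Our estimators use $(\beta,s,M)$ and fully observed outcomes. Adaptation and unbounded supports are not treated. For bimodal outcomes with $1<s<2$, we prove only a lower bound.

## REFERENCES

- Anonymous. Causal inference on distributional outcomes under continuous treatments. Manuscript under double-blind review, n.d.
- J. Backhoff-Veraguas, J. Fontbona, G. Rios, and F. Tobar. Stochastic gradient descent for barycenters in Wasserstein space. *Journal of Applied Probability*, 62:15–43, 2025.
- S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
- Y. Baryshnikov and R. Ghrist. Unimodal category and topological statistics. In *Proceedings of NOLTA*, 2011.
- S. Bhattacharjee, B. Li, X. Wu, and L. Xue. Doubly robust estimation of causal effects for random object outcomes with continuous treatments. arXiv:2506.22754, 2025.
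- J. Bigot, R. Gouet, T. Klein, and A. López. Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. *Electronic Journal of Statistics*, 12, 2018.
- M. Bonvini and E. H. Kennedy. Fast convergence rates for dose-response estimation. arXiv:2207.11825, 2022.
- B. Davis. On the integrability of the martingale square function. *Israel Journal of Mathematics*, 8:187–190, 1970.
- S. Efromovich. Conditional density estimation in a regression setting. *Annals of Statistics*, 35:2504–2535, 2007.
- J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264, 2024.
- E. H. Kennedy, Z. Ma, M. D. McHugh, and D. S. Small. Non-parametric methods for doubly robust estimation of continuous treatment effects. *Journal of the Royal Statistical Society B*, 79:1229–1245, 2017.
- Z. Lin, D. Kong, and L. Wang. Causal inference on distribution functions. *Journal of the Royal Statistical Society B*, 85, 2023.
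- M. H. Neumann. Multivariate wavelet thresholding in anisotropic function spaces. *Statistica Sinica*, 10:399–431, 2000.
- J. Peng, F. Stijven, L. Wang, and P. B. Gilbert. Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096, 2026.
- A. Petersen, X. Liu, and A. A. Divani. Wasserstein F-tests and confidence bands for the Fréchet regression of density response curves. *Annals of Statistics*, 49, 2021.
- A. Petersen and H.-G. Müller. Functional data analysis for density functions by transformation to a Hilbert space. *Annals of Statistics*, 44:183–218, 2016.
- J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321, 2009.
- M. Zobel and A. Munk. Quantile characterization of univariate unimodality. arXiv:2602.12874, 2026a.
- M. Zobel and A. Munk. Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633, 2026b.

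## A PROOFS OF THEOREM 1 AND PROPOSITION 1

Let $Z$ be the quantile function of a unimodal law. It is locally absolutely continuous. Its right derivative $Z'$ is right-continuous, nonincreasing on $(0,t)$, and nondecreasing on $[t,1)$. Hence
$$u(\tau)=\inf_{\tau'\ge\tau}Z'(\tau'),\qquad v=Z'-u\tag{5}$$
is a decomposition as in Definition 1. It is measurable in $Z$, since the infimum may be taken over rationals.

**Proof of Theorem 1.** *(1 ⇒ 2).* By Tonelli's theorem, $\mathbb EZ$ is a primitive of $\mathbb Eu+\mathbb Ev$. These two functions are nonnegative and have the required monotonicity.

*(2 ⇒ 3).* The function $g=\mu^{-1}$ is the average of $g(\frac12)+2\int_{1/2}^\tau u$ and $g(\frac12)+2\int_{1/2}^\tau v$. Both are nondecreasing. Both lie in $L^2$, because each integral is bounded in absolute value by $|g(\tau)-g(\frac12)|$. The first is convex and the second concave, so both laws are unimodal. The implication *(3 ⇒ 1)* is immediate.

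Now suppose that $f$ is positive and continuous. Then $q=g'=1/f(g)$ is continuous. We identify the points $x_i,y_i$ with their quantile levels.

If $g\in\mathcal C$, take $u,v$ right-continuous, so that $q=u+v$ everywhere. Then
$$q(y_i)\le v(x_{i-1})+u(x_i),$$
and summing over $i$ gives (1). Moreover, $\theta=u/(u+v)$ is nondecreasing with values in $[0,1]$. The same display yields
$$q(y_i)\le\{1+\theta(x_i)-\theta(x_{i-1})\}\max\{q(x_{i-1}),q(x_i)\}.$$
Thus $\kappa_i\le\theta(x_i)-\theta(x_{i-1})$, which proves (2).

Conversely, assume (1). By continuity it also holds with ties. Let $v(\tau)$ be the supremum of $\sum_{i=1}^k\{q(y_i)-q(x_i)\}$ over $k\ge0$ and $\tau\le y_1\le x_1\le\dots\le y_k\le x_k<1$. Then $v$ is nonincreasing, and (1) with $x_0=\tau$ gives $0\le v\le q$. For $\tau<\tau'$ we have $v(\tau)\ge q(\tau)-q(\tau')+v(\tau')$, so $u=q-v$ is nondecreasing. Hence $g\in\mathcal C$.

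Finally, given depths with $\sum\kappa_i\le1$, let $q$ equal $1$ plus tents of heights $\kappa_i$ on successive disjoint intervals. Let $v(\tau)$ be the total descent of $q$ after $\tau$. Then $v\le1\le q$ and $q-v$ is nondecreasing. A primitive of $q$ therefore belongs to $\mathcal C$, and its density has the prescribed depths. ∎

**Proof of Proposition 1.** Use (5) and the measure $\Lambda=du+|dv|$ on $(0,1)$, which dominates $|dZ'|$. By Fubini's theorem,
$$\int\omega^2d\Lambda\le\int(1-\tau)\,du+\int\tau\,|dv|\le\int_0^1(u+v)\le1.$$
Cauchy–Schwarz now gives $W(Z)^2\le\Lambda((0,1))\le u(1-)+v(0+)$. Since $\mathbb Eu+\mathbb Ev\le M$ almost everywhere, monotone convergence bounds the expectation of each of these two terms by $M$. ∎

## B AUXILIARY LEMMAS

**Lemma 1.** *Let $g,G$ be absolutely continuous quantile functions of $\mu,\tilde\mu$.*

*(a) If $g',G'\in[1/M,M]$ and $V(g')\le2M$, then $d_{TV}(\mu,\tilde\mu)\lesssim\|g-G\|_*$.*

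*(b) If $g,G$ are convex, have the same endpoints, and have derivatives in $[\frac12,1]$, then $\|g'-G'\|_1\le3d_{TV}(\mu,\tilde\mu)$.*

**Proof.** Let $f,\tilde f$ be the densities, so that $g'f(g)=G'\tilde f(G)=1$ almost everywhere. We use the following consequence of Fubini's theorem. The oscillation of a function over $[y-e,y+e]$, integrated in $y$, is at most $2e$ times its total variation.

(a) Put $e=\|g-G\|_*$. Then
$$d_{TV}(\mu,\tilde\mu)=\int_0^1\{1-G'f(G)\}_+\le M\|g'-G'\|_1+\int_0^1g'\,|f(g)-f(G)|.$$
The variation of $f$ on $\mathbb R$ is at most $2M+2M^3$, and $\|g-G\|_\infty\le e$. Substituting $y=g(\tau)$ bounds the last integral by $2e(2M+2M^3)$.

(b) Put $e=d_{TV}(\mu,\tilde\mu)$ and $t=g^{-1}\circ G$, so that $|t(\tau)-\tau|\le e$. Since $f\ge1$ on the common support,
$$\|G'-g'\circ t\|_1=\int\frac{|f-\tilde f|}{f}\le2e.$$
Also $\|g'\circ t-g'\|_1\le2eV(g')\le e$. ∎

For $I\in\mathcal I_j$, let $t_I$ be the node of level $j+1$ inside $I$. Let $H_I$ be the hat function on $I$ with $H_I(t_I)=1$, and put $\alpha_I(g)=(g-\Pi_jg)(t_I)$. Then
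$$D_jg=\sum_{I\in\mathcal I_j}\alpha_I(g)H_I,\qquad\|D_jg\|_*=2\sum_{I\in\mathcal I_j}|\alpha_I(g)|.$$
If $g$ is absolutely continuous, $(\Pi_jg)'$ is the conditional expectation of $g'$ given $\mathcal I_j$. Hence $g=\Pi_0g+\sum_{j\ge0}D_jg$ in the norm $\|\cdot\|_*$.

**Lemma 2.** *(a) For real numbers $x_I$,*
$$\Big\|\sum_{j<J}\sum_{I\in\mathcal I_j}x_IH_I\Big\|_*\lesssim\Big(\sum_{j<J}2^j\sum_{I\in\mathcal I_j}x_I^2\Big)^{1/2}.$$
*If $g$ is a difference of continuous convex functions on $[0,1]$, then also:*

*(b) $\|D_jg\|_*\lesssim2^{-j}W(g)$;*

*(c) $\|D_jg\|_*\lesssim(2^j/b)^{1/2}\|g\|+bV(g')$ for every $b>0$.*

**Proof.** Under $\tau=\sin^2(\pi\theta/2)$, we have $\omega=\frac12\sin\pi\theta$ and $d\tau=\pi\omega\,d\theta$. Since $\omega$ is nonnegative, concave and Lipschitz in $\theta$,
$$2^{-j}\sup_I\omega\lesssim|I|\lesssim2^{-j}\{\omega(t)+2^{-j}\}\qquad(t\in I\in\mathcal I_j).\tag{6}$$

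(a) The inequality of Davis (1970) states that $\mathbb E|\sum d_j|\le C\,\mathbb E(\sum d_j^2)^{1/2}$ for martingale differences $d_j$, with $C$ universal. The functions $\sum_{I\in\mathcal I_j}x_IH_I'$ are martingale differences on $[0,1]$. Davis's inequality and Cauchy–Schwarz therefore bound the left side by a constant times
$$\Big(\int\omega^{-1}\Big)^{1/2}\Big(\sum_Ix_I^2\int\omega\,(H_I')^2\Big)^{1/2}.$$
Here $\int\omega^{-1}=\pi$. On each child $I'$ of $I\in\mathcal I_j$ we have $|H_I'|=1/|I'|$, so (6) gives $\int\omega(H_I')^2\lesssim2^j$.

(b) The Green kernel for linear interpolation on $I$ lies between $0$ and $\operatorname{dist}(t,\partial I)$. Hence
$$|\alpha_I(g)|\le\int_{\operatorname{int}I}\operatorname{dist}(t,\partial I)\,|dg'|(t).\tag{7}$$
If $\omega(t)\ge2^{-j}$, this distance is at most $|I|\lesssim2^{-j}\omega(t)$. Otherwise it is at most $\min(t,1-t)\le2\omega(t)^2\le2^{1-j}\omega(t)$. Summing over $I$ proves (b).

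(c) Let $V_I$ be the variation of $g'$ inside $I$. If $|I|\le b$, then (7) gives $|\alpha_I(g)|\le bV_I$.

If $|I|>b$, each point of $I$ lies in a subinterval of length $b$. There $g$ is within $bV_I$ of an affine function, whose supremum is at most $2b^{-1/2}$ times its $L^2$ norm. Thus
$$|\alpha_I(g)|\le2\sup_I|g|\lesssim b^{-1/2}\|g\|_{L^2(I)}+bV_I.$$
Sum over $I$ and apply Cauchy–Schwarz. ∎

For $i\in\{1,2\}$ with $i<s$, choose a polynomial $k_i$ with $\int_0^1t^nk_i(t)\,dt=i!\,\mathbf 1\{n=i\}$ for integers $0\le n<s$. For $0<b\le\frac12$, define
$$\Gamma_{i,b}\,g(\tau)=(\pm b)^{-i}\int_0^1k_i(t)\,g(\tau\pm bt)\,dt,$$
with the plus sign when $\tau\le\frac12$ and the minus sign otherwise. Minkowski's inequality and Taylor's theorem give
$$\|\Gamma_{i,b}\,g\|\lesssim b^{-i}\|g\|,\qquad\|\Gamma_{i,b}\,g-g^{(i)}\|_\infty\lesssim b^{s-i}\|g\|_{C^s}.\tag{8}$$

**Lemma 3.** *Suppose that $\|g\|\lesssim\lambda\delta$ and $\|g\|_{C^s}+V(g')\lesssim\lambda$, where $\lambda\ge0$ and $0<\delta\le1$. Then $\|g^{(i)}\|\lesssim\lambda\delta^{1-i/s}$ for $i\in\{1,2\}$ with $i<s$. Moreover, with $y_j=2^j\delta^{1/\bar s}$,*
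$$\|D_jg\|_*\lesssim\lambda\delta^{1-1/\bar s}\min(y_j^{-1},y_j^{1/3}),\qquad\|\Pi_0g\|_*\lesssim\lambda\delta^{1-1/\bar s}.$$

**Proof.** The first claim follows from (8) with $b=\delta^{1/s}/2$. Consequently $V(g')\lesssim\lambda\delta^{1-2/\bar s}$: for $s>2$ use $i=2$, and for $s\le2$ this is assumed. Lemma 2(b) now gives the bound with $y_j^{-1}$. Lemma 2(c) with $b=(2^j\delta^{4/\bar s})^{1/3}$ gives the bound with $y_j^{1/3}$.

All norms on affine functions are equivalent, so $\|\Pi_0g\|_*\lesssim\|g\|+\sum_j\|D_jg\|_*$. The last claim follows because $\sum_j\min(y_j^{-1},y_j^{1/3})\lesssim1$. ∎

## C PROOF OF THEOREM 2

Put
$$e_j=2^jh_j^\beta=(Nh_j2^j)^{-1/2}=N^{-\beta/(2\beta+1)}\,2^{j(1-\beta)/(2\beta+1)}.$$
The sequence $2^{j\bar s}h_j^\beta$ grows geometrically. Hence $2^J\asymp N^{1/(2\bar s-3+\bar s/\beta)}$ and $e_J\asymp2^{-J(\bar s-1)}$. In all three regimes of $\beta$, it follows that
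$$r_N\asymp\Big(\sum_{j\le J}e_j^2\Big)^{1/2}.\tag{9}$$

### C.1 UPPER BOUND

Every $g\in\mathcal C_M$ has $u,v\le M$, and so $V(g')\le2M$. The set $\mathcal C_M$ is convex, and it is closed in $L^2$ by the Arzelà–Ascoli and Helly theorems. By Theorem 1, it contains every $m_a(\mathbf x)$ and $\Delta_a$. Step 1 of the algorithm therefore preserves the Convergence Assumption. Clipping in Step 3 cannot increase $\|\tilde\Delta-\Delta_0\|_*$. By Lemma 1(a), it suffices to bound the expectation of this norm.

Taking expectations in (3) gives
$$\hat\Delta_h-\Delta_0=U_h+B_h+\int K_h(a)R_a\,da,\tag{10}$$
where $U_h=\hat\Delta_h-\mathbb E\hat\Delta_h$ and
$$B_h=\int K_h(a)\Delta_a\,da-\Delta_0,\qquad R_a=\mathbb E\Big[\Big(\frac{p(a|\mathbf X)}{\hat p(a|\mathbf X)}-1\Big)\{m_a(\mathbf X)-\hat m_a(\mathbf X)\}\Big].$$
Taylor's theorem, Cauchy–Schwarz and convexity of seminorms yield
$$\begin{aligned}\|B_h\|_\infty&\lesssim h^\beta,&\|B_h\|_{C^s}+V(B_h')&\lesssim1,\\ \|R_a\|&\lesssim\rho_p\rho_m,&\|R_a\|_{C^s}+V(R_a')&\lesssim\rho_p.\end{aligned}\tag{11}$$

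Next let $\Phi$ be a linear map into a Hilbert space. Suppose that $\|\Phi\hat m_a(\mathbf x)\|^2$ and $\mathbb E[\|\Phi Z\|^2\mid a,\mathbf x]$ are at most $\Sigma$ for all $a,\mathbf x$. Independence and $\mathbb E K_h(A)^2\lesssim1/h$ then give
$$\mathbb E\|\Phi U_h\|^2\lesssim\Sigma/(Nh).\tag{12}$$
For $\Phi=(\alpha_I)_{I\in\mathcal I_j}$, Lemma 2(b) and Proposition 1, applied conditionally, allow $\Sigma\lesssim4^{-j}$. Thus
$$\mathbb E\sum_{I\in\mathcal I_j}\alpha_I(U_h)^2\lesssim\frac{4^{-j}}{Nh},\qquad\sum_{I\in\mathcal I_j}\alpha_I(B_h)^2\lesssim2^jh^{2\beta}.\tag{13}$$

We insert (10) into
$$\tilde\Delta-\Delta_0=\Pi_0(\hat\Delta_{h_0}-\Delta_0)+\sum_{j\ge0}D_j(\hat\Delta_{h_{\min(j,J)}}-\Delta_0)$$
and bound four contributions.

**Endpoints.** Apply (11) and (12) to evaluation at $0$ and $1$. This gives $\mathbb E\|\Pi_0(U_{h_0}+B_{h_0})\|_*\lesssim e_0$.

**Coarse levels.** Lemma 2(a), Jensen's inequality and (13) give
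$$\mathbb E\Big\|\sum_{j<J}D_j(U_{h_j}+B_{h_j})\Big\|_*\lesssim\Big(\sum_{j<J}e_j^2\Big)^{1/2}.$$

**Fine levels.** For $j\ge J$, Cauchy–Schwarz and (13) give $\mathbb E\|D_jU_{h_J}\|_*\lesssim2^{-(j-J)/2}e_J$. Lemma 3 with $\lambda=1$ and $\delta=2^{-J\bar s}$ gives $\|D_jB_{h_J}\|_*\lesssim2^{-(j-J)}e_J$. These bounds sum to $O(e_J)$.

**Nuisance remainder.** Apply Lemma 3 with $\lambda=\rho_p$ and $\delta=\rho_m$. Its bounds are uniform in $a$, so
$$\sup_a\|\Pi_0R_a\|_*+\sum_j\sup_a\|D_jR_a\|_*\lesssim\rho_p\rho_m^{1-1/\bar s}.$$

Since $\int|K_h|\lesssim1$, these four bounds and (9) prove the upper bound.

### C.2 LOWER BOUND: THE SAMPLING TERM

Put $\nu=h_{j+1}/h_j=8^{-1/(2\beta+1)}$. Fix a smooth nonzero $\phi\ge0$ supported in $(0,1)$ with $|\phi|,|\phi'|,|\phi''|\le1$. Fix a smooth $\psi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\nu,\nu]$. Below, $c>0$ is a sufficiently small constant.

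Let $g_0(\tau)=\tau/2+\tau^2/4$, so that $\|g_0\|_{C^s}\le2$. Take $\hat m\equiv g_0$ and $\hat p\equiv\frac12$.

**Construction.** Let $\mathbf X$ and $A$ be independent and uniform on $[0,1]$ and $[-1,1]$. The outcome is
$$Z(\tau)=\tfrac12\tau+\tfrac12(\tau-T)_+$$
for a random $T\in[0,1]$. This function is convex, so $\mathcal Y$ is unimodal.

We perturb the law of $T$ at all scales at once. To keep the likelihood in product form, each unit is assigned to at most one scale, with probabilities that depend on its treatment. For $0\le j\le J$, define
$$\varepsilon_j=c\,4^jh_j^\beta,\qquad\pi_j(a)=(1-\sqrt\nu)\Big(\frac{\max(|a|,h_J)}{h_j}\Big)^{1/2}\mathbf 1\{|a|\le h_j\}.$$
A geometric sum gives $\sum_j\pi_j(a)\le1$. We have $\varepsilon_J\le c$ and $\varepsilon_j/\varepsilon_{j+1}=\nu^{(\beta+2)/3}\le\sqrt\nu$. Also $\pi_j(a)\ge(1-\sqrt\nu)\nu^{(J-j)/2}$ for $|a|\le h_j$. On that set, therefore,
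$$\eta_j(a):=\varepsilon_j\psi(a/h_j)/\pi_j(a)\le\tfrac12.$$

Fix signs $\sigma_{jl}$ for $j\le J$ and $0\le l<2^j$. Given $A=a$, draw the label $L=j$ with probability $\pi_j(a)$, and then draw $T$ from the density
$$1+\eta_j(a)\sum_l\sigma_{jl}\,\phi''(2^jt-l).$$
With the remaining probability, set $L=\varnothing$ and draw $T$ uniformly. Integrating twice gives
$$m_a(\mathbf x)(\tau)=\Delta_a(\tau)=g_0(\tau)+\frac c2\sum_{j\le J}h_j^\beta\psi(a/h_j)\sum_l\sigma_{jl}\,\phi(2^jτ-l).\tag{14}$$

**Membership in $\mathcal P_{\rm uni}$.** The perturbation in (14) has supremum norm $O(ch_0^\beta)$, which is at most $\rho_m$. Its $C^s$ norm in $\tau$ is $O(c\sum_{j\le J}2^{js}h_j^\beta)=O(c)$.

The derivatives of $\psi(a/h_j)$ are supported on the nonoverlapping sets $h_{j+1}\le|a|\le h_j$. Hence, for $1\le i\le\lceil\beta\rceil$, the $i$-th derivative of (14) in $a$ is $O(c|a|^{\beta-i})$. Integrating the bound for $i=\lceil\beta\rceil$ shows that the perturbation has $C^\beta$ norm $O(c)$.

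Finally, $\Delta_0$ is an average of convex functions with slopes in $[\frac12,1]$, and its endpoints are $0$ and $\frac34$. Thus all assumptions hold, and Lemma 1(b) applies to any two of these models.

**Information.** Reveal $(A,L,T)$ to the statistician. Flipping $\sigma_{jl}$ changes the density of $T$ only when $L=j$, and only on an interval of length $2^{-j}$. Bound the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence. The divergence between the two samples is then at most
$$4N2^{-j}\varepsilon_j^2\int_{-h_j}^{h_j}\frac{da}{\pi_j(a)}\le\frac{16c^2}{1-\sqrt\nu}\,N8^jh_j^{2\beta+1}=\frac{16c^2}{1-\sqrt\nu}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $\frac12$.

**Posterior spread.** Give $\sigma$ the uniform prior. The likelihood of each observation involves at most one sign, so the signs remain independent under the posterior. The quantity $\mathbb E|\mathbb E[\sigma_{jl}\mid\text{data}]|$ is the total variation distance between the mixtures with $\sigma_{jl}=1$ and $\sigma_{jl}=-1$. It is therefore at most $\frac12$.

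Let $\tilde\sigma$ be a conditionally independent posterior draw, and put $\zeta_{jl}=\mathbf 1\{\sigma_{jl}\ne\tilde\sigma_{jl}\}$. Then
$$\mathbb E\zeta_{jl}=\tfrac12\mathbb E\{1-\mathbb E[\sigma_{jl}\mid\text{data}]^2\}\ge\tfrac14.\tag{15}$$

Write $\mu^\sigma$ for the target and $q^\sigma=\Delta_0'$ for its quantile density. For fixed $\tau<1$, put $l_j=\lfloor2^j\tau\rfloor$ and $z_j(\tau)=\frac c2e_j\phi'(2^j\tau-l_j)$. By (14),
$$q^\sigma(\tau)-q^{\tilde\sigma}(\tau)=\sum_jz_j(\tau)(\sigma_{jl_j}-\tilde\sigma_{jl_j}).$$
Given the data and $\zeta$, the nonzero differences of signs are independent and uniform on $\{\pm2\}$. Khintchine's inequality and (15) give
$$\mathbb E|q^\sigma(\tau)-q^{\tilde\sigma}(\tau)|\gtrsim\mathbb E\Big(\sum_jz_j^2\zeta_{jl_j}\Big)^{1/2}\ge\frac{\mathbb E\sum_jz_j^2\zeta_{jl_j}}{(\sum_jz_j^2)^{1/2}}\ge\frac14\Big(\sum_jz_j^2\Big)^{1/2}.$$
The resulting bound is trivial if all $z_j(\tau)$ vanish.

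For any estimator $\hat\mu$, the triangle inequality, Lemma 1(b) and Minkowski's inequality now yield
$$2\,\mathbb E\,d_{TV}(\hat\mu,\mu^\sigma)\ge\mathbb E\,d_{TV}(\mu^\sigma,\mu^{\tilde\sigma})\gtrsim\Big(\sum_j\|z_j\|_1^2\Big)^{1/2}\asymp\Big(\sum_{j\le J}e_j^2\Big)^{1/2}.$$
By (9), $\mathcal R_{\rm uni}\gtrsim r_N$.

### C.3 LOWER BOUND: THE NUISANCE TERM

Keep the same $\hat m$ and $\hat p$. Put
$$k=\lceil\rho_m^{-1/\bar s}\rceil,\qquad\chi(\tau)=ck^{-\bar s}\sum_{l=0}^{k-1}\phi(k\tau-l).$$
Then $\|\chi\|_\infty\le\rho_m$, $\|\chi\|_{C^s}=O(c)$ and $\|\chi'\|_1\asymp\rho_m^{1-1/\bar s}$. For $|t|\le1$, the function $g_0+t\chi$ is convex, has slopes in $[\frac12,1]$, and has the endpoints of $g_0$.

Let $Z=g_0+S\chi$ with $S\in\{\pm1\}$. Under $P_0$, the variables $\mathbf X,A,S$ are independent and uniform, and $\Delta_0=g_0$.

Divide $[0,1]$ into $N^2$ equal cells. In each cell let $\xi$ equal $1$ on one half and $-1$ on the other, with independent fair orientations. With $\gamma=c\rho_p\le\frac14$, define
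$$\frac{dP_\xi}{dP_0}=1+\xi(\mathbf X)\{\gamma\cos\pi A+S/2\}.$$
Under $P_\xi$ the covariate remains uniform, and
$$p(a|\mathbf x)=\frac{1+\gamma\xi(\mathbf x)\cos\pi a}2,\qquad m_a(\mathbf x)=g_0+\frac{\xi(\mathbf x)\,\chi}{2\{1+\gamma\xi(\mathbf x)\cos\pi a\}},$$
$$\Delta_a=g_0-\frac{\gamma\cos\pi a}{2(1-\gamma^2\cos^2\pi a)}\,\chi.$$
These formulas show that $P_0$ and all $P_\xi$ belong to $\mathcal P_{\rm uni}$ for small $c$. The $P_\xi$ share one target. By Lemma 1(b), its distance from the target of $P_0$ is at least $\gamma\|\chi'\|_1/6\gtrsim\rho_p\rho_m^{1-1/\bar s}$.

If the $N$ covariates fall in distinct cells, the sample likelihood ratio averages over $\xi$ to exactly one. This event has probability at least $\frac12$, so $d_{TV}(P_0^N,\mathbb E_\xi P_\xi^N)\le\frac12$. Le Cam's two-point argument gives $\mathcal R_{\rm uni}\gtrsim\rho_p\rho_m^{1-1/\bar s}$. ∎

## D PROOF OF THEOREM 3

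**Lower bound.** Let $k=\lceil N^{1/(2s-1+s/\beta)}\rceil$ and $h=k^{-s/\beta}$. Take $\mathbf X,A,\hat p$ as in Appendix C.2, and let $\hat m_a(\mathbf x)(\tau)=\tau$. Set
$$Z(\tau)=\tfrac12\tau+\tfrac12\mathbf 1\{\tau>T\}.$$
Then $\mathcal Y$ is uniform on $[0,T/2]\cup[(1+T)/2,1]$, so it is bimodal. Given $A=a$, let $T$ have density $1+ck^{1-s}\psi(a/h)\sum_{l=0}^{k-1}\sigma_l\phi'(kt-l)$. We obtain
$$m_a(\mathbf x)(\tau)=\Delta_a(\tau)=\tau+\frac c2k^{-s}\psi(a/h)\sum_l\sigma_l\,\phi(k\tau-l).\tag{16}$$
Since $k^{-s}=h^\beta\le N^{-\beta/(2\beta+1)}$, these models belong to $\mathcal P_{\rm bi}$ for small $c$. Flipping one sign gives sample divergence at most $8c^2Nhk^{1-2s}\le8c^2$. Hence (15) holds for each of the $k$ signs.

Every $\Delta_0$ in (16) fixes the points $l/k$ and has slope in $[\frac12,2]$. If $\sigma_l\ne\tilde\sigma_l$, the two quantile functions differ by $ck^{-s}\|\phi\|_\infty$ somewhere in $[l/k,(l+1)/k]$. The two CDFs thus agree at $l/k$ and differ by order $k^{-s}$ somewhere in that cell. Summing over cells gives
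$$d_{TV}(\mu^\sigma,\mu^{\tilde\sigma})\gtrsim k^{-s}\,\#\{l:\sigma_l\ne\tilde\sigma_l\}.$$
The triangle inequality and (15), used as in Appendix C.2, give $\mathcal R_{\rm bi}\gtrsim k^{1-s}\asymp r_N^\circ$. For $s\ge2$, the nuisance term follows from Appendix C.3, because $\mathcal P_{\rm uni}\subset\mathcal P_{\rm bi}$.

**The hypotheses of the Dist-DML theorem.** When $\beta=s=3$ we have $h=1/k$, so (16) has uniformly bounded partial derivatives in $(a,\tau)$ up to total order three. The propensity is constant and known, the outcomes are observed exactly, and $\|\hat m_a(\mathbf x)-m_a(\mathbf x)\|\le N^{-1/2}$.

That theorem also requires three bounded derivatives of $\mathbb E[\|Z\|\mid A=a,\mathbf X]$. Here $\|Z\|$ is a smooth function of $T$. One integration by parts writes this expectation as a constant plus $C_{k,\sigma}\psi(ka)$ with $|C_{k,\sigma}|\lesssim k^{-3}$, which suffices.

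**Upper bound for $s\ge2$.** Clip $\hat p$ as before. Project $\hat m_a(\mathbf x)$ onto the closed convex set of nondecreasing $g:[0,1]\to[0,1]$ with $\|g\|_{C^s}\le M$. Such functions have $V(g')\le M$, so (10)–(12) remain valid.

Let $b=\frac12N^{-1/(2s-1+s/\beta)}$, $h=b^{s/\beta}$ and $\Gamma=\Gamma_{1,b}$. Define $\tilde\Delta$ by $\tilde\Delta'=\Gamma\hat\Delta_h$ and $\int\tilde\Delta=\int\hat\Delta_h$. Then apply Step 3 of the algorithm.

For nondecreasing $g$ with values in $[0,1]$, the identity $\int k_1=0$ gives $|\Gamma g(\tau)|^2\lesssim b^{-2}|g(\tau\pm b)-g(\tau)|$. Integrating gives $\|\Gamma g\|^2\lesssim1/b$. By (8), (11), (12) and Lemma 3,
$$\mathbb E\|\Gamma U_h\|\lesssim(Nhb)^{-1/2},\qquad\|\Gamma B_h\|\lesssim h^\beta/b,\qquad\|\Gamma\Delta_0-\Delta_0'\|\lesssim b^{s-1},$$
$$\|\Gamma R_a\|\lesssim\|R_a'\|+\rho_pb^{s-1}\lesssim\rho_p\rho_m^{1-1/s}+b^{s-1}.$$
Each of the first three bounds has order $r_N^\circ$. In addition,
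$$\mathbb E\Big|\int(\hat\Delta_h-\Delta_0)\Big|\lesssim(Nh)^{-1/2}+h^\beta+\rho_p\rho_m\lesssim r_N^\circ+\rho_p\rho_m^{1-1/s}.$$
Since $\|g\|_*\le|\int g|+2\|g'\|_1$, Lemma 1(a) completes the proof. ∎
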